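\documentclass[12pt]{article}

\usepackage{typearea}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\newcommand{\rit}{\mathbb{R}}
\newcommand{\s}{\bar\sigma}
\newcommand{\om}{\omega}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\title{On a short proof of finite range stable concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a $1$-Lipschitz function $f$ and an $\alpha$-stable vector $X$ with
$1<\alpha<2$, Breton and Houdr\'e bounded $P(f(X)-E[f(X)]\geq x)$ by
$(1+\varepsilon)e^{-Cx^\alpha}$ for $x$ in a finite interval. We give a short
self-contained proof with the same constants, based on a martingale indexed by
thin spherical shells. The argument also gives their bound for small $x$ and,
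for $0<\alpha<2$, their finite range bounds around a median for functionals of
a Poisson process with stable intensity that change by at most $\|y\|$ when a
point $y$ is added. For the median, the lower restriction on $x>0$ is removed.

\medskip\noindent
{\bf AMS Subject Classification.} 60E07, 60E15, 60G55.
\end{abstract}

\section{Introduction and preliminaries}
\label{sec:intro}

This note gives an elementary proof of the finite range deviation inequalities
of Breton and Houdr\'e \cite{BH}, for Lipschitz functions of stable vectors and
for their analogues on Poisson space. Statement and formula numbers in
\cite{BH} refer to the arXiv version.

Section \ref{sec:mean} treats deviations from the mean when $\alpha\in(1,2)$.
Its main result, Proposition \ref{prop:main}, is the $e^{-Cx^\alpha}$ bound on
a finite interval of \cite[Prop.~2]{BH}. That bound extended a theorem of
Marchal \cite{M} for $\alpha$ near $2$. For large $x$ the correct order is
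$x^{-\alpha}$, see \cite[Th.~1, Th.~2]{HM} and \cite[Sec.~6]{BHP}. Propositions
\ref{prop:small} and \ref{prop:explicit} give the companion results
\cite[Prop.~1, 3, 6]{BH}. The intervals of \cite[Prop.~2, 3]{BH} are understood
as they are derived there; Remarks \ref{rem:main} and \ref{rem:explicit} record
an implicit hypothesis and a misprint.

Section \ref{sec:median} treats deviations from a median when $\alpha\in(0,2)$.
It proves \cite[Prop.~4, 5]{BH}, keeping an upper restriction on $x$ but
dropping the lower one.

Following \cite{HM} and \cite{BH}, we discard the jumps of norm larger than
some $R$. In \cite{BH}, what remains is controlled by \cite[Th.~1]{H} or
\cite[Prop.~2.2]{BHP}, which rest on covariance representations. The function
appearing in these results is then expanded to order $n$ and inverted, the level
$R$ is defined implicitly, the ranges come from a study of three auxiliary
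functions, and medians are compared by a further lemma from \cite{BHP}. Here
one martingale estimate and a termwise comparison of two power series cover
all cases. The level $R$ is explicit, and the median of the truncated
functional is never used. The only tail inequalities we quote are those of
Markov and Cantelli. The origins of the martingale argument are given in
Remark \ref{rem:credit}.

\medskip

Let $\alpha\in(0,2)$, let $\sigma$ be a measure on the Euclidean unit sphere
$S^{d-1}$ with total mass $\s\in(0,\infty)$, and let
\[
\nu(B)=\int_{S^{d-1}}\sigma(d\xi)\int_0^\infty
\mathbf{1}_B(r\xi)\,\frac{dr}{r^{1+\alpha}}.
\]
Let $P$ be the law of a Poisson process $\om$ on $\rit^d\setminus\{0\}$ with
intensity $\nu$. Throughout, $F$ is a real measurable functional such that
\begin{equation}
\label{eq:lip}
|F(\om\cup\{y\})-F(\om)|\leq\|y\|,\qquad P(d\om)\otimes\nu(dy)\text{-a.e.}
\end{equation}
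By the L\'evy--It\^o decomposition \cite[Th.~19.2]{S}, a stable vector $X$ with
L\'evy measure $\nu$ can be realized as a constant plus the compensated sum of
the points of $\om$. Adding a point $y$ to $\om$ then adds $y$ to $X$. So
\emph{$F=f(X)$ satisfies \eqref{eq:lip} for every $1$-Lipschitz
$f:\rit^d\to\rit$}.

If $0<\nu(A)<\infty$, the compound Poisson variable
$S_A=\sum_{y\in\om\cap A}\|y\|$ satisfies
\begin{equation}
\label{eq:campbell}
E[S_A]=\int_A\|y\|\,d\nu,\qquad
E[e^{sS_A}]=\exp\int_A(e^{s\|y\|}-1)\,d\nu\quad(s\geq0),
\end{equation}
and
\begin{equation}
\label{eq:remove}
|F(\om)-F(\om\setminus A)|\leq S_A\qquad P\text{-a.s.}
\end{equation}
To see \eqref{eq:remove}, condition on the number of points in $A$. These
points are then i.i.d.\ with law $\nu(\cdot\cap A)/\nu(A)$ and independent of
$\om\setminus A$. Put them back one at a time. At each step, the joint law of
the current configuration and the next point is absolutely continuous with
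respect to $P\otimes\nu$, so \eqref{eq:lip} applies.

For $R>0$ set $B_R=\{0<\|y\|\leq R\}$ and
\[
q=\nu(\|y\|>R)=\frac{\s}{\alpha R^\alpha},\qquad
V=\int_{B_R}\|y\|^2\,d\nu=\frac{\s R^{2-\alpha}}{2-\alpha}.
\]
Let $Q$ be $P$ conditioned on the event $\{\om\subset B_R\}$, which has
probability $e^{-q}$. Equivalently, $Q$ is the law of $\om\cap B_R$. For any
event $H$ we have $P(H^c)\geq e^{-q}Q(H^c)$. Hence, for $p\in[0,1]$,
\begin{equation}
\label{eq:transfer}
Q(H)\leq p\quad\Longrightarrow\quad P(H)\leq 1-e^{-q}(1-p)\leq p+q(1-p).
\end{equation}

Finally, fix a real number $N>1$, which plays the role of
$n_\delta=1+\delta(n-1)$ in \cite{BH}, and put
\[
K=\frac{2-\alpha}{2N\s},\qquad c=\frac{2-\alpha}{2N\alpha},\qquad
\psi(u)=\frac{e^u-1}{u}=\sum_{k\geq0}\frac{u^k}{(k+1)!}.
\]
The function $\psi$ increases from $1$ to $\infty$ on $[0,\infty)$. Define
$w>0$ by
\[
\psi(w)=1+\frac{N-1}{2-\alpha}.
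\]
We always write $u=KR^\alpha$, so that $R^2=2NVu$ and $q=c/u$. With
$p=e^{-u}$, \eqref{eq:transfer} reads
\begin{equation}
\label{eq:transfer2}
Q(H)\leq e^{-u}\quad\Longrightarrow\quad P(H)\leq(1+c\,\psi(u))\,e^{-u}.
\end{equation}

\section{Stable vectors and functionals of index $\alpha>1$}
\label{sec:mean}

Everything follows from the next lemma. We state it for all $\alpha$, since it
is used again in Section \ref{sec:median}.

\begin{lemma}
\label{lem}
Let $\alpha\in(0,2)$, $N>1$, $R>0$, and let $F$ satisfy \eqref{eq:lip}. Then
$F\in L^2(Q)$, $\Var_Q F\leq V$, and
\begin{equation}
\label{eq:laplace}
E_Q\big[e^{s(F-E_Q[F])}\big]\leq e^{NVs^2/2}\qquad\text{for } |s|\leq w/R.
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $F\in L^1(Q)$. Since $-F$ also satisfies \eqref{eq:lip}, we
may take $s>0$. Let $\phi(t)=e^t-1-t$, and note that $\phi(t)\leq\phi(t')$
whenever $|t|\leq t'$.

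Cut $B_R$ into concentric shells $A_1,A_2,\dots$, each of $\nu$-measure $h>0$.
Under $Q$, the sets $\om\cap A_j$ are independent and have the same laws as
under $P$. Let $\cF_j$ be generated by the first $j$ of them, and set
\[
\Delta_j=E_Q[F\mid\cF_j]-E_Q[F\mid\cF_{j-1}],\qquad
G_j=E_Q[F(\om)-F(\om\setminus A_j)\mid\cF_j].
\]
As $F(\om\setminus A_j)$ does not involve the $j$-th shell,
$\Delta_j=G_j-E_Q[G_j\mid\cF_{j-1}]$. By \eqref{eq:remove},
$|G_j|\leq S_{A_j}$, and $S_{A_j}$ is independent of $\cF_{j-1}$. Using
$\log z\leq z-1$ and then \eqref{eq:campbell}, we get
\begin{align*}
\log E_Q[e^{s\Delta_j}\mid\cF_{j-1}]
&\leq E_Q[\phi(sG_j)\mid\cF_{j-1}]\\
&\leq E[\phi(sS_{A_j})]=\int_{A_j}\phi(s\|y\|)\,d\nu+\phi(\beta_j),
\end{align*}
where $\beta_j=\int_{A_j}(e^{s\|y\|}-1)\,d\nu$. By martingale convergence,
$\sum_j\Delta_j=F-E_Q[F]$ $Q$-a.s. Successive conditioning and Fatou's lemma
therefore give
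\begin{equation}
\label{eq:bennett}
\log E_Q\big[e^{s(F-E_Q[F])}\big]
\leq\int_{B_R}\phi(s\|y\|)\,d\nu+\sum_j\phi(\beta_j).
\end{equation}
The last sum tends to $0$ with $h$. Indeed, $\phi(t)\leq t^2$ on $[0,1]$, and
by the Cauchy--Schwarz inequality
$\sum_j\beta_j^2\leq h\int_{B_R}(e^{s\|y\|}-1)^2\,d\nu=O(h)$.

Next, $\int_{B_R}\|y\|^k\,d\nu=\frac{2-\alpha}{k-\alpha}VR^{k-2}$ for $k\geq2$,
and $k(k-\alpha)\geq2$ for $k\geq3$. Hence
\begin{align*}
\int_{B_R}\phi(s\|y\|)\,d\nu
&=\frac{Vs^2}{2}\Big(1+(2-\alpha)\sum_{k\geq3}
\frac{2\,(sR)^{k-2}}{k!\,(k-\alpha)}\Big)\\
&\leq\frac{Vs^2}{2}\Big(1+(2-\alpha)\big(\psi(sR)-1\big)\Big),
\end{align*}
which is at most $NVs^2/2$ when $sR\leq w$. This proves \eqref{eq:laplace}.
Expanding it at $s=0$ gives $\Var_QF\leq NV$ for every $N>1$, so
$\Var_QF\leq V$.

It remains to see that integrability is automatic. The bounded functionals
$(F\wedge k)\vee(-k)$ satisfy \eqref{eq:lip}, so their variances are at most
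$V$. By Fatou's lemma, $\iint(F(\om)-F(\om'))^2\,Q(d\om)\,Q(d\om')\leq2V$, and
$F\in L^2(Q)$ by Fubini's theorem.
\end{proof}

\begin{Rem}[On the origins of Lemma \ref{lem}]
\label{rem:credit}
The limit of \eqref{eq:bennett} as $h\to0$ is known. It is the estimate behind
\cite[Th.~1]{H} and \cite[Prop.~3.3]{HP}, where it comes from covariance
representations. Related bounds follow from modified logarithmic Sobolev
inequalities \cite{W,KM}. The proof above adapts to shells the martingale
decomposition of Yurinskii \cite{Y} and the exponential estimate of Pinelis and
Sakhanenko \cite{PS} for sums of independent vectors. Reaching a Poisson law
through many small independent pieces is also a familiar device, see
\cite{BL}. The idea of separating the second moment of $\nu$ from the higher
ones is in \cite[Lemma~2]{HM}.
\end{Rem}

Markov's inequality and \eqref{eq:laplace} with $s=t/(NV)$ give
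\begin{equation}
\label{eq:chernoff}
Q(F-E_Q[F]\geq t)\leq e^{-t^2/(2NV)},\qquad 0\leq t\leq NVw/R.
\end{equation}
For the rest of this section, $\alpha>1$. Then \eqref{eq:campbell} and
\eqref{eq:remove} with $A=\{\|y\|>R\}$ show that $F\in L^1(P)$ and, as in
\cite{HM}, that
\begin{equation}
\label{eq:shift}
|E[F]-E_Q[F]|\leq\frac{\s R^{1-\alpha}}{\alpha-1}=\frac{\kappa R}{u},
\qquad\text{where }\kappa=\frac{2-\alpha}{2N(\alpha-1)}.
\end{equation}

\subsection{Lower range}

\begin{prop}
\label{prop:small}
Let $\alpha\in(1,2)$, $N>1$, and let $F$ satisfy \eqref{eq:lip}. Let
$0<\mu\leq w/(2K)$ and $\lambda=\mu+\s/(\alpha-1)$. Then for all $x\geq0$,
\begin{equation}
\label{eq:small}
P(F-E[F]\geq x)\leq
\exp\Big(-K\mu^2\Big(\frac x\lambda\Big)^{\frac\alpha{\alpha-1}}\Big)
+\frac\s\alpha\Big(\frac x\lambda\Big)^{\frac\alpha{\alpha-1}}.
\end{equation}
If $K\mu^2>\s/\alpha$, the right-hand side is at most $1$ on some interval
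$[0,x_1]$ with $x_1>0$.
\end{prop}

\begin{proof}
The case $x=0$ is trivial. For $x>0$, take $R=(\lambda/x)^{1/(\alpha-1)}$ and
$t=\mu R^{1-\alpha}$. By \eqref{eq:shift}, $F-E[F]\geq x$ implies
$F-E_Q[F]\geq t$. Moreover $tR/(NV)=2K\mu\leq w$ and
$t^2/(2NV)=K\mu^2R^{-\alpha}$. So \eqref{eq:small} follows from
\eqref{eq:chernoff} and \eqref{eq:transfer}. For the last assertion, the
function $z\mapsto e^{-K\mu^2z}+\s z/\alpha$ has value $1$ and negative
derivative at $0$.
\end{proof}

\begin{Rem}[Comments on the range of Proposition \ref{prop:small}]
\label{rem:small}
The ranges in \cite{BH} involve a number $u_n^*=u_n^*(\alpha,\delta)$, defined
as a minimum. One term of this minimum is the root of
$\psi(v)=(n_\delta-1)/(2-\alpha)$. Therefore
\begin{equation}
\label{eq:ustar}
u_n^*<w\qquad\text{when }N=n_\delta.
\end{equation}
For $\alpha>1$, $\delta=1$ and $n\geq4$, another term is at most
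$4(3-\alpha)/(2-\alpha)$, so $u_n^*$ is bounded in $n$.

To obtain \cite[Prop.~1, 6]{BH}, which are stated for large $n$, take
$N=n\s^{(2-\alpha)/(\alpha-1)}$. Then \eqref{eq:small} is the bound (14) of
\cite{BH}, and the condition (13) imposed there on $\lambda$ reads
\[
\sqrt{\frac{\s}{\alpha K}}<\mu<\frac nN\cdot\frac{u_n^*}{2K}.
\]
As $n\to\infty$, the ratio $n/N$ is constant and $w\to\infty$. So for large $n$
we have $N>1$, and this condition implies both hypotheses on $\mu$.
\end{Rem}

\subsection{Intermediate range}

For $\varepsilon>ec$, let $0<u_1<u_2$ be the two solutions of
$ce^v=\varepsilon v$. Since $\psi$ is increasing,
\begin{equation}
\label{eq:eps}
c\,\psi(u)\leq ce^{u_2}/u_2=\varepsilon\qquad\text{for }0<u\leq u_2.
\end{equation}
We can now prove the main result.

\begin{prop}
\label{prop:main}
Let $\alpha\in(1,2)$, $N>1$ and $\varepsilon>ec$. Let $F$ satisfy
\eqref{eq:lip}; for instance, $F=f(X)$ with $f$ $1$-Lipschitz and $X$ stable
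with L\'evy measure $\nu$. Then
\begin{equation}
\label{eq:main}
P(F-E[F]\geq x)\leq(1+\varepsilon)
\exp\Big(-\frac{2-\alpha}{2N\s}\Big(\frac{x}{1+\kappa/u_1}\Big)^{\alpha}\Big)
\end{equation}
for all $x>0$ such that
\begin{equation}
\label{eq:range}
u_1\leq\frac{2-\alpha}{2N\s}\Big(\frac{x}{1+\kappa/u_1}\Big)^{\alpha}
\leq u_2\wedge\frac w2.
\end{equation}
\end{prop}

\begin{proof}
Take $R=x/(1+\kappa/u_1)$, so that $u=KR^\alpha$ is the middle term of
\eqref{eq:range}. Since $u\geq u_1$, we have $x\geq R+\kappa R/u$. By
\eqref{eq:shift}, $F-E[F]\geq x$ then implies $F-E_Q[F]\geq R$. Since
$R^2/(NV)=2u\leq w$, \eqref{eq:chernoff} applies with $t=R$ and bounds the
$Q$-probability of this event by $e^{-u}$. Now use \eqref{eq:transfer2} and
\eqref{eq:eps}.
\end{proof}

\begin{Rem}[Comments on the range \eqref{eq:range}]
\label{rem:main}
For $N=n_\delta$, \eqref{eq:main} is the bound (29) of \cite[Prop.~2]{BH}. With
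$b=u_2\wedge(u_n^*/2)$, the range derived there is
\begin{equation}
\label{eq:BHrange}
u_1(1+\kappa/u_1)^\alpha<Kx^\alpha<b\,(1+\kappa/b)^\alpha.
\end{equation}
(In the statement, formula (30), one $n_\delta$ is misprinted as $n$.) It is
obtained from the conditions (34) and (37) of \cite{BH}, which require
$u_1<b$. Then $\kappa/b<\kappa/u_1$, so \eqref{eq:BHrange} and \eqref{eq:ustar}
imply \eqref{eq:range}. Thus Proposition \ref{prop:main} contains
\cite[Prop.~2]{BH}.

The implicit hypothesis $u_1<b$ cannot be omitted from that statement. Take
$n=2$, $\varepsilon=2$, and let $\delta\downarrow2-\alpha$. Then $b\to0$, and
the upper end of \eqref{eq:BHrange} tends to infinity while the other constants
converge. The resulting bound would contradict the polynomial tail of $\|X\|$.
\end{Rem}

\subsection{An explicit intermediate range}

Here the variance bound alone is enough. Cantelli's inequality states that a
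centered variable with variance at most $V$ is at least $t>0$ with probability
at most $V/(V+t^2)$. For every $\alpha\in(0,2)$, Lemma \ref{lem} thus gives
\begin{equation}
\label{eq:cantelli}
Q(F-E_Q[F]\geq R)\leq\frac1{1+2Nu}\leq e^{-u}\qquad\text{if }\psi(u)\leq2N.
\end{equation}

\begin{prop}
\label{prop:explicit}
Let $\alpha\in(1,2)$, $N\geq2$, $\varepsilon\geq ec$, $a>0$, and let $F$
satisfy \eqref{eq:lip}. Then
\[
P(F-E[F]\geq x)\leq(1+\varepsilon)
\exp\Big(-K\Big(\frac{x}{1+\kappa/a}\Big)^{\alpha}\Big)
\]
for all $x>0$ such that $a\leq K\big(x/(1+\kappa/a)\big)^\alpha\leq1.7$.
\end{prop}

\begin{proof}
Take $R=x/(1+\kappa/a)$, so that $a\leq u\leq1.7$. As before, $F-E[F]\geq x$
implies $F-E_Q[F]\geq R$. Since $\psi(u)\leq\psi(1.7)=2.63\ldots<e<2N$, the
result follows from \eqref{eq:cantelli} and \eqref{eq:transfer2}.
\end{proof}

\begin{Rem}[Comments on the range of Proposition \ref{prop:explicit}]
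\label{rem:explicit}
The choice $N=n$, $a=1-c^{2/3}$ gives \cite[Prop.~3]{BH}. The range there is
\eqref{eq:BHrange} with $a$ in place of $u_1$ and with some $b\leq1.68$, and its
derivation again requires $a<b$. It is therefore contained in the range above.
\end{Rem}

\begin{Rem}[When the variance suffices]
By the Cauchy--Schwarz inequality applied to $\psi(u)=\int_0^1e^{ut}dt$, we
have $\psi(u)^2\leq\psi(2u)$. If $\alpha\leq1.9$ and $u\leq w/2$, this gives
$\psi(u)^2\leq1+10(N-1)\leq4N^2$. So for $1<\alpha\leq1.9$,
\eqref{eq:cantelli} can replace \eqref{eq:chernoff} in the proof of Proposition
\ref{prop:main} as well.
\end{Rem}

\section{Poisson functionals of index $\alpha\in(0,2)$}
\label{sec:median}

For $\alpha\leq1$ the functional $F$ need not be integrable under $P$, and we
center it at a median.

\begin{prop}
\label{prop:median}
Let $\alpha\in(0,2)$, $N\geq2$, let $F$ satisfy \eqref{eq:lip}, and let $m$ be a
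median of $F$ under $P$. Let $x>0$ and $u=K(x/2)^\alpha$. If $u\leq w$ or
$\psi(u)\leq2N$, then
\[
P(F-m\geq x)\leq(1+c\,\psi(u))
\exp\Big(-\frac{2-\alpha}{2N\s}\Big(\frac x2\Big)^\alpha\Big).
\]
\end{prop}

\begin{proof}
Take $R=x/2$, $H_-=\{F\leq m\}$ and $H_+=\{F\geq m+2R\}$. We have
$P(H_+)\leq1/2\leq P(H_-)$. By \eqref{eq:transfer2}, it is therefore enough to
show that \emph{one} of $Q(H_-)$ and $Q(H_+)$ is at most $e^{-u}$.

Suppose that $\psi(u)\leq2N$. If $E_Q[F]\leq m+R$, then \eqref{eq:cantelli}
gives $Q(H_+)\leq e^{-u}$. Otherwise, \eqref{eq:cantelli} applied to $-F$ gives
$Q(H_-)\leq e^{-u}$.

Suppose now that $\psi(u)>2N$ and $u\leq w$. Then $u>2$, because $\psi(2)<4$.
Also $2N<\psi(w)=1+(N-1)/(2-\alpha)$, which forces $\alpha>3/2$. Hence $c<1/12$
and $q=c/u<1/24$. By \eqref{eq:transfer}, $Q(H_-)\geq1/2-q>1/e$. On the other
hand, Markov's inequality and \eqref{eq:laplace} with $s=u/R$ give
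\[
Q(H_-)\,Q(H_+)\leq e^{-2sR}\,E_Q[e^{-sF}]\,E_Q[e^{sF}]
\leq e^{-2sR+NVs^2}=e^{-3u/2}.
\]
Thus $Q(H_+)\leq e^{1-3u/2}\leq e^{-u}$.
\end{proof}

\subsection*{Discussion of the range}

By \eqref{eq:eps}, which holds for every $\alpha\in(0,2)$, and by
$\psi(1.7)<e<2N$, Proposition \ref{prop:median} yields
\[
P(F-m\geq x)\leq(1+\varepsilon)
\exp\Big(-\frac{2-\alpha}{2N\s}\Big(\frac x2\Big)^\alpha\Big)
\]
for $N\geq2$ in each of the following cases:
\begin{itemize}
\item $\varepsilon>ec$ and $0<K(x/2)^\alpha\leq u_2\wedge w$;
\item $\varepsilon\geq ec$ and $0<K(x/2)^\alpha\leq1.7$.
\end{itemize}
Take $N=n$. In \cite[Prop.~4]{BH} one has $K(x/2)^\alpha\leq u_2\wedge u_n^*$,
which falls under the first case by \eqref{eq:ustar}. In \cite[Prop.~5]{BH} one
has $K(x/2)^\alpha<1.68$, which falls under the second. The lower bounds on $x$
assumed in these two statements are not needed.

\begin{Rem}
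In \cite[Sec.~3]{BH}, Lemma 2 of that paper is applied at level $y/2$, but the
exponent is recorded at level $y$, which makes it four times larger. The proof
above does not use this step, and it confirms the constants stated there.
\end{Rem}

\end{document}
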